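\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\diag}{diag}

\title{Normal-bundle Bootstrap on a Known Surface:\\
A Percolation Limit on the Number of Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normal-bundle bootstrap (NBB) of Zhang and Ghanem exchanges residuals between neighboring points of a density ridge, through a frame aligned along a minimal spanning tree. We ask how fast the number $k$ of neighbors may grow with the sample size $N$, when the ridge is a known surface and the projection onto it is exact. The answer involves a scale $K_1$ set by the correlation length of continuum percolation. We prove $c\sqrt N\le K_1\le N^{1-\delta}$; the predicted value is $N^{4/7+o(1)}$. For a positive Lipschitz marginal density and continuously varying noise, NBB is consistent if $k\ll K_1$ and either the normal connection is flat or $k\le N^{2/3}/\log N$. Conversely, on a cylinder in $\R^5$ with a flat, trivial normal bundle and identical noise, we construct a $C^1$ marginal for which NBB converges to a wrong law on most of the ridge whenever $K_1\log^6N\ll k\ll N$. The same failure occurs for $N^{1-\delta}\le k\ll N$ with a $C^3$ density that satisfies the assumptions of the published consistency theorem. In both examples, every choice of $k$ misses by a power of $N$ the Wasserstein rate that is attained without the frame.
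\end{abstract}

\section{Introduction}
\label{sec:intro}

Resampling residuals requires moving them from one place to another. In regression they all lie in one vector space. Around a curved manifold each residual lies in its own normal space, and a rule is needed to identify these spaces. The normal-bundle bootstrap (NBB) of Zhang and Ghanem \cite{ZG} obtains such a rule from a procedure called \texttt{SmoothFrame}. It starts with a basis of one normal space, and repeatedly extends it to the nearest ridge point not yet treated. Each ridge point then borrows the residuals of its $k$ nearest neighbors, keeping their coordinates in this frame.

Zhang and Ghanem state that the constructed data are consistent with the conditional law on each fiber \cite[Sec.~3.2]{ZG}. Their theorem puts no growth condition on $k$. Its proof does not involve the frame, and asks of the neighbors only that they become close, which holds for every $k=o(N)$. They prefer $k$ to be large, and regard the variant without a frame as inferior.

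This paper studies how large $k$ can be. We take the ridge to be a compact surface, and give the algorithm the true ridge and the true projection, so that no error comes from ridge estimation. For each integer $\beta\ge1$ we define a scale $K_\beta=K_\beta(N)$ from the correlation length of planar continuum percolation. It satisfies
\[
cN^{\beta/(\beta+1)}\le K_\beta\le N^{1-\delta},\qquad \delta=\delta(\beta)>0 .
\]
The correlation length exponent is predicted to be $4/3$, which would give $K_1=N^{4/7+o(1)}$ and $K_3=N^{4/5+o(1)}$. Our proofs do not use this prediction. There are three results.
\begin{enumerate}
\item For a positive Lipschitz marginal and continuously varying noise, NBB is consistent at interior points when $k=o(K_1)$. If the normal connection is not flat, we also require $k\le N^{2/3}/\log N$ (Theorem~\ref{thm:consistency}).
\item There is a fixed model in $\R^5$, with flat normal connection and $C^\beta$ marginal, in which NBB converges to an explicit wrong law on most of the ridge whenever $K_\beta\log^6N\ll k\ll N$ (Theorem~\ref{thm:limit}). For $\beta\ge3$ it satisfies the assumptions of the consistency theorem in \cite{ZG}. A $C^\infty$ version fails at $k=N/\log N$.
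\item In the $C^\beta$ model with $\beta<\infty$, the Wasserstein error is at least $c(K_\beta\log^6N)^{-1/5}$ for \emph{every} $k$. Without the frame, a suitable $k$ gives $O(N^{-1/5})$ (Theorem~\ref{thm:lower}).
\end{enumerate}
For Lipschitz marginals and flat normal connections, the first two results locate the threshold for consistency within a factor $\log^6N$.

The cause is an interaction between holonomy and the spanning tree. \texttt{SmoothFrame} approximates parallel transport along the Euclidean minimal spanning tree, and this tree reacts to very shallow valleys in the density. Such valleys can split a cylinder into thin rings, each of which the tree must cut somewhere. The tree path between two nearby points then winds around the cylinder a random number of times. In our example each turn reverses two coordinates of the residual, and a Fourier argument shows that the parity of the number of turns becomes a fair coin. NBB thus becomes a kind of wild bootstrap \cite{Wu}, although the noise lacks the required symmetry.

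\subsection{Related literature}

The regularity assumptions in \cite{ZG} come from the theory of ridge estimation in \cite{Genovese}. Qiao and Polonik \cite{QP} and Qiao \cite{Qiao} show that subspace-constrained mean shift need not recover the whole ridge. Their results concern ridge estimation, whereas our obstruction remains when the ridge is known. We know of no earlier statistical analysis of the frame step.

That step adapts the moving frame algorithm of Rheinboldt \cite{Rheinboldt}. Propagating normal orientations along a spanning tree goes back to \cite{Hoppe}. Singer and Wu \cite{SW} show that Procrustes alignment approximates parallel transport.

The relation between minimal spanning trees and critical percolation is classical \cite{CCN,Alexander,ABNW,GPS}, and we take from this literature the use of nested circuits to confine a tree path. Hartigan \cite{Hartigan} and Penrose \cite{Penrose} used percolation to show that single linkage can separate regions divided by a density valley. The balance that defines $K_1$, and the exponent $4/7$, are those of gradient percolation \cite{SRG,Nolin}. The exponent $4/3$ is a theorem for the triangular lattice \cite{SmW}. Our contributions are the example, the equidistribution of winding parity, and the resulting limits for NBB.

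\section{Mathematics: frames, spanning trees, and percolation}
\label{sec:math}

We describe each observation by a ridge point and a normal vector. Let $W_1$ denote the Wasserstein distance of order one on $\R^n$.

\begin{assumption}
\label{ass:model}
The set $\cR\subset\R^n$ is a compact connected smooth surface, possibly with smooth boundary. The pairs $(r_i,v_i)$, $i\le N$, are i.i.d., and:
(1) $r_i$ has a positive Lipschitz density $q$ with respect to area on $\cR$;
(2) given $r_i=r$, the vector $v_i$ has a law $\nu_r$ on the normal space $N_r\cR$;
(3) the $\nu_r$ have finite first moments, and $r\mapsto\nu_r$ is continuous in $W_1$.
\end{assumption}

Throughout, $N$ is sufficiently large. Positive constants $c,C,\delta$ may depend on the model and change between occurrences. We write $a\ll b$ for $a/b\to0$.

\subsection{Differential geometry}

A \emph{frame} at $r$ is an $n\times(n-2)$ matrix whose columns form an orthonormal basis of $N_r\cR$. A smooth field of frames $F$ has \emph{connection form} $F^{\mathrm T}dF$. Let $\kappa$ be the supremum norm of the curvature of the normal connection. The connection is \emph{flat} if $\kappa=0$. If $F$ is obtained by parallel transport along the rays of a chart centered at $r$, then its connection form is an integral of the curvature along those rays. Hence
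\begin{equation}
\label{eq:radial}
\|F^{\mathrm T}dF\|\le C\kappa w\quad\text{within distance $w$ of $r$.}
\end{equation}

For an invertible matrix with singular value decomposition $U\Sigma V^{\mathrm T}$, let $\pol(U\Sigma V^{\mathrm T})=UV^{\mathrm T}$. This map is smooth and commutes with multiplication by orthogonal matrices. To \emph{align} a frame at $y$ to a frame $E_x$ at a nearby point $x$ is to choose the frame $E_y$ closest to $E_x$ in Frobenius norm. Writing $E_x=F(x)O_x$ and $E_y=F(y)O_y$, this means
\begin{equation}
\label{eq:align}
O_y=\pol\big(F(y)^{\mathrm T}F(x)\big)\,O_x .
\end{equation}
This relation is unchanged when $x$ and $y$ are exchanged.

\subsection{Spanning trees}

The \emph{tree} is a minimal spanning tree of $r_1,\dots,r_N$ for the distance in $\R^n$. A \emph{$\rho$-cluster} is a component of the graph that joins sample points at distance at most $\rho$. The exchange property of minimal spanning trees gives two facts.
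\begin{itemize}
\item[(T1)] The tree path between two points of a $\rho$-cluster has edges of length at most $\rho$, and so stays in the cluster.
\item[(T2)] If all distances are distinct and a tree path uses only points of a subset, then it is also a path in the minimal spanning tree of that subset.
\end{itemize}
Put $\ell=C\sqrt{\log N/N}$ with $C$ large, and cover $\cR$ by $O(N)$ balls of radius $\ell/4$ centered on $\cR$. With probability at least $1-N^{-5}$ each ball contains a sample point, and then
\begin{equation}
\label{eq:edges}
\text{every tree edge has length at most }\ell .
\end{equation}
This remains true conditionally on $r_1$ and $r_2$.

We will draw the tree in planar charts that slightly distort distances. The next lemma shows that a tree edge cannot jump over a cluster.

\begin{lemma}[barrier]
\label{lem:barrier}
Let $xy$ be a tree edge and $u$ a sample point. Let $\bar x,\bar y,\bar u\in\R^2$ have mutual distances within $\rho/100$ of those of $x,y,u$. If the segment $\bar x\bar y$ meets the disk of diameter $\rho$ centered at $\bar u$, then $x$ or $y$ belongs to the $\rho$-cluster of $u$.
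\end{lemma}

\begin{proof}
Otherwise $|\bar x-\bar u|$ and $|\bar y-\bar u|$ are at least $0.99\rho$. The point $z$ of the segment nearest to $\bar u$ satisfies $|z-\bar u|\le\rho/2$, so it is interior. By Pythagoras, $|\bar x-z|$ and $|\bar y-z|$ exceed $0.85\rho$. Therefore
\[
|\bar x-\bar u|\le|\bar x-z|+\rho/2\le|\bar x-\bar y|-0.35\rho ,
\]
which gives $|x-u|<|x-y|$. Likewise $|y-u|<|x-y|$. But the strictly longest side of a triangle cannot be a tree edge.
\end{proof}

\subsection{Percolation}

Place a disk of diameter one at each point of a Poisson process of intensity $\lambda$ in the plane. The union of the disks is \emph{occupied}, and its complement is \emph{vacant}. Let $h(\lambda,L)$ and $h^*(\lambda,L)$ be the probabilities of an occupied and of a vacant crossing of $[0,3L]\times[0,L]$ in the long direction. Both are continuous in $\lambda$, with $h$ increasing and $h^*$ decreasing. By duality, the occupied and vacant crossings in the short direction have probabilities $1-h^*$ and $1-h$. In particular $h+h^*\le1$.

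We use the FKG inequality and two published results.
\begin{itemize}
\item[(P1)] There is $\lambda_c\in(0,\infty)$ such that, for rectangles of any fixed shape and growing size, the occupied crossing probability tends to $0$ if $\lambda<\lambda_c$, tends to $1$ if $\lambda>\lambda_c$, and stays away from $0$ and $1$ if $\lambda=\lambda_c$ \cite[Thm.~1.1]{ATT}.
\item[(P2)] There is an increasing homeomorphism $\Psi$ of $[0,1]$, independent of $\lambda$ and $L$, such that $h\ge\Psi(1-h^*)$ and $h^*\ge\Psi(1-h)$ \cite[Thm.~1 and Comment~1]{KST}.
\end{itemize}
By (P1) and monotonicity, we can fix $0<\lambda_-<\lambda_+$ with $h^*(2\lambda_-,L)>0.99$ and $h(\lambda_+,L)>0.99$ for all $L\ge10$.

\begin{definition}
\label{def:xi}
For $0<\varepsilon\le1$, the \emph{correlation length} is
\[
\xi(\varepsilon)=\inf\big\{L\ge10:\ h^*(\lambda,L)\ge0.99\text{ and }h((1+\varepsilon)\lambda,L)\ge0.99\text{ for some }\lambda\big\}.
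\]
For an integer $\beta\ge1$, let
\[
K_\beta=\inf\big\{K\in[1,N]:\ \xi\big((K/N)^{\beta/2}\big)\le\sqrt K\big\}.
\]
\end{definition}

Any $\lambda$ as in this definition lies in $[\lambda_-,\lambda_+]$. Since $\xi$ is nonincreasing, the inequality defining $K_\beta$ holds for $K>K_\beta$ and fails for $K<K_\beta$. A region holding $K$ points has width about $\sqrt{K/N}$, and a $C^\beta$ bump of this width has height about $(K/N)^{\beta/2}$. So $K_\beta$ is the number of points at which percolation begins to detect such a bump.

\begin{proposition}[correlation length]
\label{prop:xi}
\leavevmode
\begin{itemize}
\item[(a)] If $10\le L<\xi(\varepsilon)$, some $\lambda\in[\lambda_-,\lambda_+]$ satisfies $h(\lambda,L)\ge c$ and $h^*((1+\varepsilon)\lambda,L)\ge c$.
\item[(b)] If $L\ge10$ and $h(\lambda,L)\ge0.99$, then $1-h(\lambda,2^m(L+1)-1)\le2^{-2^m}$ for all integers $m\ge0$. The same holds for $h^*$.
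\item[(c)] We have $c/\varepsilon\le\xi(\varepsilon)\le C\varepsilon^{-C}$. Consequently $cN^{\beta/(\beta+1)}\le K_\beta\le N^{1-\delta}$.
\end{itemize}
\end{proposition}

\begin{proof}
These are standard arguments, which we adapt to Definition~\ref{def:xi}.

(a) Choose $\lambda$ with $h^*(\lambda,L)=0.99$. Then $h((1+\varepsilon)\lambda,L)<0.99$, and (P2) gives both bounds.

(b) Let $u(L)$ be the failure probability. A $9L\times L$ strip is crossed if four overlapping $3L\times L$ rectangles are crossed lengthwise and the three squares in which they overlap are crossed transversally. This fails with probability at most $7u(L)$. A rectangle of height $2L+1$ contains two independent strips of height $L$, and $3(2L+1)\le9L$. Thus $49u(2L+1)\le(49u(L))^2$. Iterate, starting from $49u(L)<1/2$.

(c) Let $L$ and $\lambda$ be as in Definition~\ref{def:xi}. Between intensities $\lambda$ and $(1+\varepsilon)\lambda$, the value of $h$ rises by at least $0.98$. The crossing depends on a region of area at most $4L^2$, on which the Kullback--Leibler divergence between the two processes is at most $4L^2\lambda_+\varepsilon^2$. Pinsker's inequality gives $L\ge c/\varepsilon$.

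For the upper bound, let $f$ be the indicator of an occupied crossing of the rectangle in one chosen direction, and let $P(\lambda)=\E f$. Divide the plane into unit cells. The OSSS inequality \cite{OSSS}, used for Poisson models in \cite{DRT}, states that
$\operatorname{Var}f\le\sum_z d_zI_z$.
Here $d_z$ is the probability that a randomized algorithm determining $f$ reveals cell $z$, and $I_z$ is the probability that resampling this cell changes $f$.

For $\lambda\le\lambda_c$, choose a uniform line parallel to, and between, the two sides to be joined. Explore the occupied components of the rectangle that meet it. For $\lambda>\lambda_c$, do the same for the dual vacant crossing. By (P1) and FKG, at $\lambda_c$ every large dyadic annulus contains a circuit of either prescribed type with probability at least $c$. By monotonicity, connections of the explored type from a bounded box to distance $\sqrt L$ therefore have probability at most $CL^{-\delta}$. A given cell is within $\sqrt L$ of the line with probability $O(L^{-1/2})$. So $d_z\le CL^{-\delta}$.

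Let $D_xf\in\{0,1\}$ be the change in $f$ on adding a point at $x$. The Poisson Poincar\'e inequality within each cell and the derivative formula \cite[Chs.~18--19]{LP} give
\[
\sum_zI_z\le2\lambda\int\E(D_xf)^2\,dx=2\lambda\int\E D_xf\,dx=2\lambda P'(\lambda).
\]
Hence $\lambda P'\ge cL^\delta P(1-P)$. Integrate from $\lambda_c$, where $c\le P\le1-c$. Once $\varepsilon L^\delta\ge C$, the value $\lambda=\lambda_c/\sqrt{1+\varepsilon}$ meets both conditions of Definition~\ref{def:xi}. The bounds on $K_\beta$ follow by substitution.
\end{proof}

\section{Algorithm}
\label{sec:alg}

Algorithm~\ref{alg:nbb} is the algorithm of \cite{ZG} with the ridge estimation step replaced by exact information. Its first two lines are \texttt{SmoothFrame}: always aligning the nearest unaligned point is Prim's algorithm, so \eqref{eq:align} holds along every tree edge.

\begin{algorithm}[h]
\caption{NBB on a known ridge, with $1\le k\le N-1$}
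\label{alg:nbb}
\begin{algorithmic}[1]
\State choose a frame $E_1$ at $r_1$
\State grow the tree from $r_1$, aligning each new frame $E_i$ to that of its parent
\State $\cN_i\gets$ indices of the $k$ other ridge points nearest to $r_i$
\State $\tilde v_{il}\gets E_iE_l^{\mathrm T}v_l$, for $l\in\cN_i$
\State \textbf{return} the points $r_i+\tilde v_{il}$
\end{algorithmic}
\end{algorithm}

The \emph{frame-free variant}, also described in \cite{ZG}, takes $\tilde v_{il}$ to be the orthogonal projection of $v_l$ onto $N_{r_i}\cR$. For either variant, put
\[
\hat\nu=\frac1k\sum_{l\in\cN_1}\delta_{\tilde v_{1l}},\qquad
\bar\nu_r=\E[\hat\nu\mid r_1=r],\qquad
\Err(k)=\E\,W_1(\hat\nu,\nu_{r_1}).
\]
Thus $\bar\nu_r$ is the law of a randomly chosen constructed residual at $r$. The method is \emph{consistent at $r$} if $W_1(\bar\nu_r,\nu_r)\to0$. The frame-free variant is consistent for every $k=o(N)$, because it changes $v_l$ by at most $C|r_1-r_l||v_l|$.

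\subsection{Statistical properties}

With the frame, a residual travels along a tree path, and we have to show that this path stays close to its endpoints.

\begin{theorem}[consistency]
\label{thm:consistency}
Let Assumption~\ref{ass:model} hold and let $k=o(K_1)$. Suppose that the normal connection is flat or that $k\le N^{2/3}/\log N$. Then Algorithm~\ref{alg:nbb} is consistent at every interior point of $\cR$. In particular, $k=o(\sqrt N)$ suffices whatever the normal curvature.
\end{theorem}

\begin{proof}
Condition on $r_1=r$. Put $\varepsilon=\sqrt{K_1/(2N)}$, so that $\xi(\varepsilon)>\sqrt{K_1/2}$. Fix $A=10\sqrt{\lambda_+/\lambda_-}$ and an integer $M\ge1$. Set
\[
L_m=A^m\sqrt k\quad(M<m\le2M),\qquad w=C_M\sqrt{k/N},
\]
where $C_M$ is large enough that all the annuli below lie well inside the ball $U$ of radius $w$ about $r$. For large $N$ we have $10\le L_m<\xi(\varepsilon)$, and $w=o(\varepsilon)$.

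\emph{Step 1: a surrounding cluster.}
Project $\cR\cap U$ onto the tangent plane at $r$. Distances shrink by a factor of at most $1+O(w^2)$, and the projected density is $q(r)(1+O(w))$. Up to a total variation error $O(k/N)$, the other sample points in $U$ form a Poisson process.

Take $\lambda_m$ from Proposition~\ref{prop:xi}(a) at scale $L_m$, and define
\[
Nq(r)\rho_m^2=(1+\varepsilon/3)\lambda_m,\qquad \rho_m'=(1+\varepsilon/9)\rho_m .
\]
With $\rho_m$ as the unit of length, the projected intensity is at least $\lambda_m$. With $\rho'_m$ as the unit, it is at most $(1+\varepsilon)\lambda_m$. Gluing crossings by FKG, each of the following therefore occurs with probability bounded below by a universal positive constant:
\begin{itemize}
\item an occupied circuit, for disks of diameter $\rho_m$, in the square annulus with radii $L_m\rho_m$ and $2L_m\rho_m$;
\item a vacant circuit, for disks of diameter $\rho_m'$, in the square annulus with radii $3L_m\rho'_m$ and $4L_m\rho'_m$.
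\end{itemize}
These $2M$ events depend on disjoint regions. So with probability at least $1-(1-c)^M-o(1)$, both occur for some $m$.

Since $w^2=o(\varepsilon)$, the centers of the disks along the occupied circuit belong to a single $\rho'_m$-cluster $Z$. Projection does not increase distances, so $Z$ cannot cross the vacant circuit. Thus $Z\subset U$. Moreover, the ball about $r$ of radius $L_{M+1}\rho_{M+1}$ contains on average at least $cA^{2M}k$ points. By Chebyshev's inequality, with probability $1-O(A^{-2M})$ all $k$ neighbors of $r$ lie in this ball, and so inside the occupied circuit.

\emph{Step 2: confinement.}
Work on these events and \eqref{eq:edges}. Suppose the tree path from $r$ to a neighbor has a vertex outside $U$. Consider its piece up to the first such vertex and its piece from the last such vertex. Both project to curves that cross the occupied circuit. For points at mutual distance $O(\ell)$ on or near these pieces, projection changes distances by $O((w+\ell)^2\ell)=o(\rho'_m)$. By Lemma~\ref{lem:barrier}, each piece contains a vertex of $Z$. The path leaves $Z$ between these two vertices, which contradicts (T1). So all $k$ paths stay in $U$.

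\emph{Step 3: transport.}
Use the frame $F$ of \eqref{eq:radial}, and write $E_i=F(r_i)O_i$. For a tree edge $xy$ in $U$, Taylor's formula gives
\[
\pol\big(F(y)^{\mathrm T}F(x)\big)=I+O(\kappa w\ell+\ell^2).
\]
The ball $U$ contains $O_P(k)$ points, and errors add in a product of orthogonal matrices. On the events above,
\[
\max_{l\in\cN_1}\|O_1O_l^{\mathrm T}-I\|
=O_P\Big(\frac{\kappa k^{3/2}\sqrt{\log N}+k\log N}{N}\Big)=o_P(1).
\]
Here we used the hypotheses on $k$ and $K_1\le N^{1-\delta}$. Let $N\to\infty$ and then $M\to\infty$. We obtain $|E_1E_l^{\mathrm T}v-v|=o_P(1)|v|$, uniformly over $l\in\cN_1$ and $v\in N_{r_l}\cR$. Given all ridge points, $v_l$ has law $\nu_{r_l}$. Continuity of these laws and bounded convergence finish the proof.
\end{proof}

\section{Example: a twisted cylinder}
\label{sec:example}

The example has a smooth global frame in which the noise law is the same at every point. This is the situation in which \cite[Sec.~5]{ZG} allows the largest $k$.

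\subsection{Construction}
\label{sub:construction}

\paragraph{The surface.}
Identify $\R^4$ with $\mathbb C^2$. Let $a=\sqrt{20/27}$, $b=\sqrt{7/27}$, $G=\diag(\mathrm i,2\mathrm i)$, and
\[
\gamma(\theta)=e^{\theta G}(a,b),\qquad
\cR=\{(\gamma(\theta),t):\theta\in\R/2\pi\mathbb Z,\ 0\le t\le1\}\subset\R^5 .
\]
We call $\theta$ the angle and $t$ the height. Since $|\gamma'|=4/3$, the surface is intrinsically a flat cylinder. Two points at ambient distance $s$ have intrinsic distance between $s$ and $s+Cs^3$. Rotations of the angle are isometries of $\R^5$.

The vectors $(a,b)$, $(-b,a)$, $\frac34(-2\mathrm ib,\mathrm ia)$ form a frame $F(0)$, and $F(\theta)=e^{\theta G}F(0)$ is a global frame. Direct computation shows that its connection form is $\Omega\,d\theta$, where
\[
\Omega=F(0)^{\mathrm T}GF(0)=\frac32\begin{pmatrix}0&0&0\\0&0&-1\\0&1&0\end{pmatrix},
\qquad S:=e^{2\pi\Omega}=\diag(1,-1,-1).
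\]
The normal bundle is therefore trivial and flat, and its holonomy around the cylinder is $S$.

\paragraph{The marginal.}
Build a Cantor set $\cC\subset[0,1]$ as follows. At stage $j\ge1$, remove from the middle of each remaining interval an open \emph{gap} of length $g_j=2^{-j}/(10j^2)$. The total length removed is $\pi^2/120<0.1$. The $2^j$ intervals left after stage $j$ have a common length between $0.9\cdot2^{-j}$ and $2^{-j}$.

Fix a smooth $\chi:\R\to[0,1]$, supported in $(-\frac12,\frac12)$ and equal to one on $[-\frac14,\frac14]$. For $\beta\in\{1,2,\dots,\infty\}$ and a small $\eta>0$, let
\[
q_0(t)=1-\sum_{j\ge1}\sum_{\tau}\varepsilon_j\,\chi\Big(\frac{t-\tau}{g_j}\Big),
\qquad
\varepsilon_j=\begin{cases}\eta g_j^\beta/j,&\beta<\infty,\\ \eta e^{-j^2},&\beta=\infty,\end{cases}
\]
where $\tau$ runs over the centers of the stage-$j$ gaps. The bumps have disjoint supports, and $\varepsilon_jg_j^{-m}\to0$ for each finite $m\le\beta$. So $q_0\in C^\beta$ and $\|q_0-1\|_{C^m}=O(\eta)$ for those $m$. Also $\varepsilon_{j+1}\le\varepsilon_j/2$. Let $q$ be the probability density on $\cR$ proportional to $q_0(t)$. Under $q$, the height lies in $\cC$ with probability more than $0.9$.

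\paragraph{The noise.}
Near $\gamma$, use coordinates $x=\gamma(\theta)+F(\theta)z$ with $z\in\R^3$. Put
\[
B=\begin{pmatrix}2&1&0\\1&2&0\\0&0&2\end{pmatrix},\qquad f(x)=-\tfrac12z^{\mathrm T}Bz,\qquad
p(x,t)\propto e^{f(x)}q_0(t),
\]
where $p$ is a probability density on $D=\{z^{\mathrm T}Bz<\sigma^2\}\times(0,1)$.

We recall the terms used in \cite{ZG}. For a function on $\R^5$, project its gradient onto the eigenspace of the three smallest Hessian eigenvalues. The two-dimensional \emph{ridge} is the set where this field vanishes and these eigenvalues are negative. The \emph{projection} $\pi$ is the limit map of the flow of this field for $\log p$. Conditions (A0)--(A2) require three derivatives and a number $b_0>0$ with the following properties. The third smallest eigenvalue is more than $b_0$ below both zero and the fourth. The norm of the remaining component of the gradient, times the largest third derivative, is less than $b_0^2/(2n^{3/2})$.

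\begin{proposition}[ridge model]
\label{prop:model}
For small $\sigma$ there is a law $\nu$ on $\R^3$, with bounded density and bounded support, such that
\begin{equation}
\label{eq:moment}
\bar m:=\int\zeta_1\,(0,\zeta_2,\zeta_3)\,d\nu(\zeta)\ne0 ,
\end{equation}
and the following hold when $\beta\ge3$ and $\eta$ is small.
\begin{itemize}
\item[(a)] Both $p$ and $\log p$ satisfy (A0)--(A2) on $D$, and have the interior of $\cR$ as their ridge. The projection $\pi$ is defined on all of $D$.
\item[(b)] If $X\sim p$, then $r=\pi(X)$ has density $q$. The normal component of $X-r$ is $F(r)\zeta$, where $\zeta\sim\nu$ is independent of $r$.
\end{itemize}
\end{proposition}

\begin{proof}
On $\gamma$, we have $\nabla f=0$ and $\nabla^2f=-FBF^{\mathrm T}$, whose eigenvalues are $-3,-2,-1,0$. The conditions (A0)--(A2) are unaffected by a positive constant factor, so consider $\log p$ and $e^fq_0$. As $\sigma,\eta\to0$, their gradients tend to zero, their Hessian eigenvalues tend to $-3,-2,-1,0,0$, and their third derivatives stay bounded, uniformly on $D$. This proves (A0)--(A2).

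On $\cR$ both Hessians are block diagonal in $(x,t)$, and the selected eigenspace is the normal space. Both projected gradients therefore equal $-FBz+O(|z|^2+\eta|z|)$, and vanish exactly when $z=0$.

For $\log p$ the Hessian is block diagonal everywhere. Its flow fixes $t$, does not depend on $q_0$, and increases $f$. It satisfies $\dot z=-Bz+O(|z|^2)$ and $\dot\theta=O(|z|^2)$. Every trajectory thus stays in $D$ and converges exponentially, changing its angle by $O(|z|^2)$. The limit map is $C^1$, because a normally attracting manifold of equilibria has a smooth stable foliation \cite{Fenichel}.

By rotational symmetry, the change of angle and the vector $\zeta$ depend only on the initial $z$, and $\zeta=z+O(|z|^2)$. Under $p$, the variables $\theta,z,t$ are independent and $\theta$ is uniform. This proves (b), with $\nu$ the law of $\zeta$. For small $\sigma$, the map $z\mapsto\zeta$ is a diffeomorphism with derivative close to $I$, so $\nu$ has bounded density and support. As $\sigma\to0$, the law of $\zeta/\sigma$ tends to the uniform law on $\{z^{\mathrm T}Bz<1\}$. Hence $\sigma^{-2}\E\zeta_1\zeta_2\to(B^{-1})_{12}/5=-1/15$, which gives \eqref{eq:moment}.
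\end{proof}

Fix such $\sigma$ and $\eta$. For any $\beta\ge1$, the \emph{$C^\beta$ model} consists of i.i.d.\ points $r_i\sim q$ and residuals $v_i=F(r_i)\zeta_i$, where the $\zeta_i\sim\nu$ are i.i.d.\ and independent of the ridge points. It satisfies Assumption~\ref{ass:model}. For $\beta\ge3$ it is exactly the input that NBB extracts from a sample of $p$ when given the true projection. The conditional measures on the fibers are then isometric copies of one another and vary smoothly.

\subsection{Winding of tree paths}

Let $D_{il}$ be the total change of angle along the tree path from $r_l$ to $r_i$, each edge contributing its increment in $(-\pi,\pi]$. Write
\[
D_{il}=\vartheta_{il}+2\pi\omega_{il},\qquad \vartheta_{il}\in(-\pi,\pi],\quad \omega_{il}\in\mathbb Z .
\]
For a small increment $s$,
\[
e^{s\Omega}F(\theta+s)^{\mathrm T}F(\theta)
=I+\tfrac{s^2}2\big(F(0)^{\mathrm T}G^2F(0)-\Omega^2\big)+O(|s|^3).
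\]
The quadratic term is symmetric, so $\pol(F(\theta+s)^{\mathrm T}F(\theta))=e^{-s\Omega}+O(|s|^3)$. Multiplying along a path, on the event \eqref{eq:edges} we get
\begin{equation}
\label{eq:transport}
F(r_i)^{\mathrm T}\tilde v_{il}=e^{-D_{il}\Omega}\zeta_l+O(N\ell^3)
=e^{-\vartheta_{il}\Omega}S^{\omega_{il}}\zeta_l+O(N\ell^3).
\end{equation}
Here $N\ell^3=O(N^{-1/2}\log^{3/2}N)$. For nearby points, only the parity of $\omega_{il}$ matters.

We now select a stage $j=j(N)\to\infty$ whose gaps the tree detects. For a large constant $C_0$, we require
\begin{equation}
\label{eq:visible}
g_j\sqrt N\ge C_0\,\xi(\varepsilon_j/4)\log N .
\end{equation}
If $\beta=\infty$, take $j=\lfloor(\log N)^{2/5}\rfloor$. The left side is $N^{1/2-o(1)}$, and the right side is $N^{o(1)}$ by Proposition~\ref{prop:xi}(c).

If $\beta<\infty$, put $s=\sqrt{2K_\beta/N}$ and $C_1=\max(C_0,4/\eta)$. Take the largest $j$ with $g_j\ge C_1s\log N$. Then $j\le\log N$, so $\varepsilon_j/4\ge s^\beta$. Hence $\xi(\varepsilon_j/4)\le s\sqrt N$, and \eqref{eq:visible} holds. Maximality of $j$ gives $2^{-j}\le Cs\log^3N$, and therefore
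\begin{equation}
\label{eq:stage}
K_\beta\le N4^{-j}\le CK_\beta\log^6N .
\end{equation}

A \emph{band} is the part of $\cR$ whose heights lie in one interval left after stage $j-2$. A \emph{ring} of a band is a $\rho$-cluster of the sample points in that band with two properties. Its heights are more than $\rho$ from the ends of the interval. The intrinsic disks of diameter $\rho$ about its points contain a closed curve that goes around the cylinder. By the first property, a ring is also a $\rho$-cluster of the whole sample.

\begin{lemma}[rings]
\label{lem:rings}
There is a deterministic $\rho\asymp N^{-1/2}$ such that, for a sample of $N-2$ points from $q$, every band has a ring with probability at least $1-N^{-5}$.
\end{lemma}

\begin{proof}
First take a Poisson process with intensity $Nq$. Each band contains two stage-$j$ gaps, with a stage-$j$ interval between them. Let $\Lambda$ be the intensity on the middle halves of these gaps, and put $\varepsilon=\varepsilon_j/4$. On the interval, the intensity is at least
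\[
\Lambda\,\frac{1-\varepsilon_j/2}{1-\varepsilon_j}\ge(1+2\varepsilon)\Lambda .
\]
Choose $L\le2\xi(\varepsilon)$ and $\lambda$ as in Definition~\ref{def:xi}, and define $\rho<\rho'$ by
\[
(1+2\varepsilon)\Lambda\rho^2=(1+\varepsilon)\lambda,\qquad \Lambda\rho'^2=\lambda .
\]
Both are of order $N^{-1/2}$, and $\rho'/\rho\ge1+\varepsilon/4$. By \eqref{eq:visible} and Proposition~\ref{prop:xi}(c), $\varepsilon\ge cN^{-1/2}\gg\rho^2$. So points at ambient distance at most $\rho$ have intrinsic distance at most $\rho'$.

By Proposition~\ref{prop:xi}(b), there is $W\le CL\log N$ with $h((1+\varepsilon)\lambda,W)$ and $h^*(\lambda,W)$ both at least $1-N^{-10}$. For $C_0$ large, $W\rho'\le g_j/10$. Place chains of overlapping $3W\times W$ rectangles around the cylinder, one along the middle of the interval in unit $\rho$, and one along the middle of each gap in unit $\rho'$. Join their long crossings by transversal crossings of squares in the overlaps. All bands together need $O(N)$ crossings.

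With probability $1-O(N^{-9})$, every band then has an occupied circuit for diameter $\rho$ between two vacant circuits for diameter $\rho'$. The disks along the occupied circuit have centers in one $\rho$-cluster. This cluster cannot cross the vacant circuits, which are at least $0.9\cdot2^{-j}>\rho$ from the boundary of the band. It is therefore a ring. Finally, the Poisson process has exactly $N-2$ points with probability at least $cN^{-1/2}$, and we condition on this event.
\end{proof}

Each ring passed by a tree path makes its parity more random.

\begin{proposition}[parity]
\label{prop:parity}
Let $x,y\in\cR$, and suppose that $J\ge1$ bands lie strictly between their heights. Then
\[
\big|\E[(-1)^{\omega_{12}}\mid r_1=x,\ r_2=y]\big|\le(2/\pi)^{J-1}+CN^{-5}.
\]
\end{proposition}

\begin{proof}
Suppose that $y$ is below $x$; the other case is symmetric. Number the $J$ bands from bottom to top. When they all have rings, let $y_i$ be the lowest point that belongs to a ring of band $i$. Put $y_0=y$ and $y_{J+1}=x$.

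\emph{Step 1: splitting the path.}
Assume \eqref{eq:edges}. For $1\le i\le J$, the tree path from $y_i$ to $y_{i+1}$ has no vertex below band $i$. Indeed, after such a vertex it would cross the closed curve of the ring containing $y_i$. Unrolling the cylinder changes distances of order $\ell$ by $O(\ell^3)=o(\rho)$, so by Lemma~\ref{lem:barrier} the path would return to this ring. That contradicts (T1). In the same way, for $0\le i<J$ the path has no vertex above band $i+1$.

For $0<i<J$, let $X_i$ consist of the points in bands $i$ and $i+1$ and between them. Let $X_0$ consist of all points up to the top of band $1$, and $X_J$ of all points from the bottom of band $J$ upward. Let $\Delta_i$ be the change of angle from $y_i$ to $y_{i+1}$ in the minimal spanning tree of $X_i$. Distances are almost surely distinct, and changes of angle add along a tree. So (T2) gives
\[
D_{12}=\Delta_0+\dots+\Delta_J .
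\]
By Lemma~\ref{lem:rings}, at a cost of $CN^{-5}$ we may restrict to the event that the $J$ bands have rings and replace $D_{12}$ by this sum. We no longer assume \eqref{eq:edges}.

\emph{Step 2: a convolution.}
Condition on all heights and on the configuration in each band up to rotation. This determines whether the rings exist and which points are the $y_i$. The angles $\alpha_1,\dots,\alpha_J$ of these points are independent and uniform on $[0,2\pi)$. The angles of the points outside the $J$ bands, other than $x$ and $y$, are also uniform and independent of everything else. Choose real angles $\alpha_0,\alpha_{J+1}$ for $y,x$ with $\alpha_{J+1}-\alpha_0=\vartheta_{12}$.

Given the $\alpha_i$, the variables $\Delta_i$ are independent, since they use disjoint sets of the remaining angles. By rotation invariance, the law of $\Delta_i$ depends on the $\alpha$'s only through $\alpha_{i+1}-\alpha_i$ modulo $2\pi$. Moreover $\Delta_i\equiv\alpha_{i+1}-\alpha_i$ modulo $2\pi$. For real $\alpha$, define
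\[
\psi_i(\alpha)=\E\big[(-1)^{(\Delta_i-\alpha)/2\pi}\ \big|\ \alpha_{i+1}-\alpha_i\equiv\alpha\big],
\]
by placing $y_i$ and $y_{i+1}$ at this relative angle and integrating over the remaining angles. Then $\psi_i$ is real, $|\psi_i|\le1$, and $\psi_i(\alpha+2\pi)=-\psi_i(\alpha)$. The conditional expectation of the sign is
\[
\int_{[0,2\pi)^J}\prod_{i=0}^J\psi_i(\alpha_{i+1}-\alpha_i)\,\frac{d\alpha_1\cdots d\alpha_J}{(2\pi)^J}
=(\psi_0*\dots*\psi_J)(\vartheta_{12}).
\]

\emph{Step 3: contraction.}
Antiperiodic functions have Fourier frequencies $s\in\mathbb Z+\frac12$. At each such frequency,
\[
|\hat\psi_i(s)|\le\sup_\varphi\frac1{2\pi}\int_0^{2\pi}|\cos(s\alpha+\varphi)|\,d\alpha=\frac2\pi .
\]
The convolution is continuous. By Cauchy--Schwarz and Parseval, its absolute value is at most
\[
\sum_s\prod_{i=0}^J|\hat\psi_i(s)|\le(2/\pi)^{J-1}\sum_s|\hat\psi_0(s)\hat\psi_1(s)|\le(2/\pi)^{J-1}.\qedhere
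\]
\end{proof}

\subsection{Inconsistency: the limit of the constructed data}

\begin{theorem}[wrong limit]
\label{thm:limit}
In the $C^\beta$ model, let $k=o(N)$. Assume $k\gg K_\beta\log^6N$ if $\beta<\infty$, and $k\ge N\exp(-(\log N)^{1/3})$ if $\beta=\infty$. Then for almost every $r$ with height in $\cC$, a set of probability more than $0.9$, Algorithm~\ref{alg:nbb} satisfies
\[
\bar\nu_r\ \longrightarrow\ F(r)_\#\Big(\frac{\nu+S_\#\nu}{2}\Big)\ \ne\ \nu_r\qquad\text{in }W_1 ,
\]
where $\#$ denotes pushforward.
\end{theorem}

\begin{proof}
Let the height $t$ of $r$ be a Lebesgue density point of $\cC$, and condition on $r_1=r$. Let $U$ be the ball about $r$ of probability $k/(N-1)$. Its radius $s\asymp\sqrt{k/N}$ tends to zero. By \eqref{eq:stage}, or by the choice of $j$ when $\beta=\infty$, we have $2^js\to\infty$.

The other sample points in $U$ and the $k$ nearest neighbors form nested sets. The size of the first is binomial with mean $k$, so their symmetric difference has expected size at most $\sqrt k$. Hence
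\[
\E\Big[\frac1k\sum_{l\in\cN_1}(-1)^{\omega_{1l}}\Big]=\E\big[(-1)^{\omega_{12}}\mid r_2\in U\big]+O(k^{-1/2}).
\]
Given $r_2\in U$, its height $t_2$ satisfies $2^j|t_2-t|\to\infty$ in probability. For large $N$, at least half of the interval between $t$ and $t_2$ belongs to $\cC$. The bands cover all heights in $\cC$ and have width at most $2^{2-j}$. So the number of bands between $t$ and $t_2$ tends to infinity in probability. By Proposition~\ref{prop:parity}, the last display tends to zero.

Thus for a random neighbor $l$, the parity of $\omega_{1l}$ is asymptotically uniform. It is independent of $\zeta_l$, and $\vartheta_{1l}\to0$ in probability. Now \eqref{eq:transport} gives the limit, in $W_1$ because all supports are bounded. The matrix $S$ reverses the moment \eqref{eq:moment}, so this moment is zero for $(\nu+S_\#\nu)/2$ and nonzero for $\nu$.
\end{proof}

If the constructed points converged to the conditional law on the fiber, their normal components would converge to $\nu_r$. Take $\beta=3$. By Propositions~\ref{prop:xi}(c) and~\ref{prop:model}, the assumptions of the consistency theorem in \cite{ZG} do not ensure its conclusion for $N^{1-\delta}\le k=o(N)$, when the algorithm is run with the true ridge and projection. With $\beta=\infty$, the conclusion fails for $k=\lfloor N/\log N\rfloor$.

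\subsection{Lower bound: every number of neighbors}

A smaller $k$ restores consistency, but no choice of $k$ recovers the frame-free rate.

\begin{theorem}[lower bound]
\label{thm:lower}
In the $C^\beta$ model with $\beta<\infty$, Algorithm~\ref{alg:nbb} satisfies
\[
\min_{1\le k\le N-1}\Err(k)\ \ge\ c\,(K_\beta\log^6N)^{-1/5}\ \ge\ N^{-1/5+\delta}
\]
for large $N$. The frame-free variant with $k=\lceil N^{3/5}\rceil$ has $\Err(k)\le CN^{-1/5}$.
\end{theorem}

\begin{proof}
Put $K=N4^{-j}$. By \eqref{eq:stage} and Proposition~\ref{prop:xi}(c), it suffices to prove $\Err(k)\ge cK^{-1/5}$, and we have $c\sqrt N\le K\le N$. Since $\nu$ has a bounded density on $\R^3$, any $k$ balls of radius $ck^{-1/3}$ cover at most half its mass. So $\Err(k)\ge ck^{-1/3}$, which settles $k\le K^{3/5}$. From now on let $k>K^{3/5}$.

\emph{Step 1: a test function.}
The function $\phi(\zeta)=\zeta_1\langle\bar m,\zeta\rangle$ is Lipschitz on a centered ball containing the support of $\nu$, and
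$\int\phi(e^{-s\Omega}\zeta)\,d\nu=|\bar m|^2\cos(3s/2)$.
By \eqref{eq:transport} and exchangeability,
\begin{equation}
\label{eq:bias}
\Err(k)\ge\frac c{Nk}\,\E\sum_{i=1}^N\sum_{l\in\cN_i}\Big(1-\cos\frac{3D_{il}}2\Big)-CN\ell^3 .
\end{equation}
Every summand is nonnegative. It is at least one if $|\vartheta_{il}|\le\pi/3$ and $\omega_{il}$ is odd. We will count such pairs.

\emph{Step 2: cells.}
Divide the cylinder into $m$ equal rows and $m$ equal columns, where $m=\lceil C_2\sqrt{N/k}\rceil$ and $C_2\ge100$ is a large constant. By Chernoff's bound, with probability at least $1-N^{-5}$ every cell count is within a factor two of its mean, which is of order $N/m^2$. Call this event $\mathcal G$. A ball of radius $O(1/m)$ meets a bounded number of cells. So on $\mathcal G$, for $C_2$ large, points in vertically adjacent cells are among each other's $k$ nearest neighbors.

For two cells $Q,Q'$ of one column, let $d(Q,Q')$ be the fraction of pairs $r_i\in Q$, $r_l\in Q'$ with $\omega_{il}$ odd. Set $d=0$ outside $\mathcal G$. Within a column, $|\vartheta_{il}|\le\pi/3$ and $\vartheta$ is additive, hence so is $\omega$. It follows that $d$ satisfies the triangle inequality.

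\emph{Step 3: distant cells disagree.}
Let $M=\lceil40m2^{-j}\rceil+1$, so $M\le m/10$ for large $N$. For $1\le u\le m-M$, the heights strictly between rows $u$ and $u+M$ form a window of length $(M-1)/m\ge40\cdot2^{-j}$. Each height lies in at most $M-1$ windows, and the complement of $\cC$ has length below $0.1$. So at most $m/5$ windows have more than half their length outside $\cC$.

At least $m/2$ windows therefore meet $\cC$ in length at least $5\cdot2^{2-j}$. Each of these meets five bands, and so contains three. By Proposition~\ref{prop:parity}, two given points in the corresponding rows have odd winding with probability at least $\frac12(1-4/\pi^2)-o(1)>\frac14$. The complement of $\mathcal G$ contributes at most $N^{-3}$ to an expected number of pairs. Thus $\E\,d(Q,Q')\ge c$ for the two cells in these rows, in every column.

\emph{Step 4: adjacent cells disagree.}
Apply the triangle inequality along each of these $m^2/2$ or more chains of cells. A pair of adjacent cells occurs in at most $M$ chains, so
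\[
\sum_{Q,Q'\text{ vertically adjacent}}\E\,d(Q,Q')\ge cm^2/M .
\]
On $\mathcal G$, two adjacent cells provide at least $ck^2$ pairs of neighbors. Since $m^2\asymp N/k$, the first term in \eqref{eq:bias} is at least $c/M$. Finally, $M\le C(1+\sqrt{K/k})\le CK^{1/5}$ and $N\ell^3=o(K^{-1/5})$. This proves the lower bound.

For the frame-free variant, the constructed residual has coordinates
\[
F(r_1)^{\mathrm T}F(r_l)\zeta_l=\zeta_l+O(|r_1-r_l|).
\]
Given the ridge points, the $\zeta_l$ with $l\in\cN_1$ are i.i.d. The empirical measure of $k$ draws from a compactly supported law on $\R^3$ has expected $W_1$ error $O(k^{-1/3})$ \cite[Thm.~1]{FG}. Hence $\Err(k)\le C(k^{-1/3}+\sqrt{k/N})$, and $k=\lceil N^{3/5}\rceil$ gives the claim.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We comment on the choice of frame, the number of neighbors, and the scope of the results.

A trivial normal bundle guarantees that a smooth global frame exists. It does not guarantee that \texttt{SmoothFrame} finds one, because the procedure approximates parallel transport, which also depends on holonomy. The failure has a simple remedy. Each borrowed residual can be projected directly onto the receiving normal space, or transported by one application of \eqref{eq:align} between the two points. Both operations change $v_l$ by $O(|r_i-r_l||v_l|)$, so both are consistent under Assumption~\ref{ass:model} for all $k=o(N)$.

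If the tree frame is kept, $k=o(\sqrt N)$ is safe under Assumption~\ref{ass:model}. For Lipschitz marginals and flat normal connections, the limit is $K_1$ up to the factor $\log^6N$. The same would hold for all normal connections if $\xi(\varepsilon)\le C\varepsilon^{-2+\delta}$, since the condition $k\le N^{2/3}/\log N$ would then be automatic. This bound follows from the predicted exponent $4/3$, but we do not prove it. The same prediction would turn the lower bound of Theorem~\ref{thm:lower} into $N^{-4/35+o(1)}$ for $\beta=1$ and $N^{-4/25+o(1)}$ for $\beta=3$.

For $C^\beta$ marginals with $\beta\ge2$, we do not decide consistency between $K_1$ and $K_\beta$. We also do not treat estimated ridges, or ridges of dimension three or more, where circuits no longer confine tree paths.

\section{Conclusion}

On a known surface, the tree frame of NBB ties the usable number of neighbors to a percolation correlation length. We proved consistency below this scale and inconsistency above it, with bounds that match up to logarithms for Lipschitz marginals and flat normal connections. For each finite order of smoothness, we also gave a density for which the frame costs a power of $N$ at every choice of $k$.

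\end{document}
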